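# A Change-of-Variables Proof of Concentration for the LASSO Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the LASSO in the model $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w$, with an $n\times p$ i.i.d. Gaussian design, sub-Gaussian signal and noise, and $n/p=\delta$ fixed. The main theorem of [Rush, 2020] bounds the probability that a pseudo-Lipschitz loss misses its state evolution prediction by more than $\epsilon$ plus an offset. The offset and the constants depend on the iteration count of an approximate message passing (AMP) algorithm. We give a short proof of the stronger bound $Ke^{-\kappa n\epsilon^2}$, with no offset and no iteration count. The proof uses neither AMP nor a Gaussian comparison inequality. A change of variables shows that the optimality conditions are nearly solved at a point of the predicted form with probability at least $e^{-Cn\epsilon^2}$, and concentration of measure raises this probability to nearly one.

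## 1 INTRODUCTION

We observe a matrix $\mathbf X\in\mathbb R^{n\times p}$ and the vector

$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w,\tag{1}$$

where $\boldsymbol\beta\in\mathbb R^p$ is an unknown signal, $\mathbf w\in\mathbb R^n$ is noise, and $\delta=n/p\in(0,\infty)$ is fixed. For $\lambda>0$, the LASSO [Tibshirani, 1996] estimates the signal by

$$\widehat{\boldsymbol\beta}\in\arg\min_{\mathbf b\in\mathbb R^p}\ \tfrac12\|\mathbf y-\mathbf X\mathbf b\|^2+\lambda\|\mathbf b\|_1.\tag{2}$$

For Gaussian $\mathbf X$, the loss of $\widehat{\boldsymbol\beta}$ converges to the loss of soft thresholding in a scalar Gaussian model. This was proved in [Bayati and Montanari, 2012] by tracking an AMP algorithm and showing that its iterates approach $\widehat{\boldsymbol\beta}$. A finite sample version is given in [Rush, 2020, Thm. 2]. It rests on the inductive analysis of AMP in [Rush and Venkataramanan, 2018], on the convergence rate of a two-time state evolution, and on an optimization lemma whose proof is deferred to a longer manuscript.

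The most direct earlier route that we know goes through Gordon's min-max inequality [Stojnic, 2013, Thrampoulidis et al., 2015]. One compares (2) with an auxiliary random optimization problem, solves that problem, and passes from optimal values to optimizers. Finite sample versions appear in [Miolane and Montanari, 2021] and [Celentano et al., 2023]; the latter obtains the tail $K\epsilon^{-2}e^{-\kappa n\epsilon^4}$ for Lipschitz losses. For the AMP algorithm associated with the optimally tuned LASSO, [Li and Wei, 2024] improves the resulting accuracy from about $n^{-1/4}$ to $n^{-1/3}\log n$.

This paper works directly with the optimality conditions, written as $F(\mathbf x)=\mathbf 0$ for a piecewise affine map $F$. Let $G$ be the set of points that look like the scalar prediction. Since $F$ is injective on $G$, the expected volume of $F(G)$ near the origin gives a *lower* bound on the probability that $F$ nearly vanishes somewhere in $G$. That volume can be bounded by hand, using one Gaussian density and one mean Wishart determinant. Concentration of measure and a stability estimate complete the proof, and the accuracy obtained is $n^{-1/2}$.

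Each ingredient has precedents. Changing variables in the LASSO optimality conditions is due, for a fixed design, to [Zhou, 2014]. The volume computation is an elementary case of the Kac–Rice method, which [Maillard et al., 2020, Asgari et al., 2025, Montanari and Saeed, 2026] apply to smooth empirical risks. There, minimizers are located through an upper bound accurate to a factor $e^{o(n)}$, whose rate function must be analyzed globally. We need only a lower bound near the predicted point. Amplifying a small probability by concentration is a device familiar from [Frieze, 1990]. The stability estimate is a variant of [Bayati and Montanari, 2012, Lemma 3.1] and of the local strong convexity in [Celentano et al., 2023], and we prove it in full.

**Notation.** Vectors and matrices are bold, and scalar functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb I$ for an indicator. A subscript $S$ selects entries of a vector or columns of a matrix. The density of $\mathcal N(\mathbf 0,s^2\mathbf I_p)$ is $\varphi_s$. The positive constants $C,c,K,\kappa$, and those implicit in $O(\cdot)$, may change from line to line. They depend on $\delta$, $\lambda$, the loss, and the laws of signal and noise, but never on $n$, $\epsilon$ or $t$.

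**Outline.** Section 2 defines $F$ and $G$. Section 3 states the main result, Theorem 1, and derives it from an approximation statement, Theorem 2. Section 4 proves Theorem 2. Section 5 recovers the companion result of [Rush, 2020] on AMP iterates, and Section 6 compares the proofs.

## 2 OPTIMALITY CONDITIONS FOR LASSO

We work in the setting of [Rush, 2020], with $\mathbf X,\boldsymbol\beta,\mathbf w$ independent.

**(A1) Design:** $\mathbf X$ has i.i.d. $\mathcal N(0,1/n)$ entries.

**(A2) Signal:** $\beta_1,\dots,\beta_p$ are i.i.d. copies of a sub-Gaussian variable $B$ with $\mathbb EB^2>0$.

**(A3) Noise:** $w_1,\dots,w_n$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$.

The loss $\phi:\mathbb R^2\to\mathbb R$ is *pseudo-Lipschitz*: $|\phi(\mathbf a)-\phi(\mathbf a')|\le L(1+\|\mathbf a\|+\|\mathbf a'\|)\|\mathbf a-\mathbf a'\|$ for some $L$.

Let $\eta(x;\theta)=\operatorname{sign}(x)\max\{|x|-\theta,0\}$. The predicted loss is defined through the state evolution fixed point $\tau=\tau_*>0$ and the calibrated threshold $\theta=\theta_*>0$ of [Bayati and Montanari, 2012]. (Their construction, recalled in [Rush, 2020, Sec. 2.2], also assumes $\sigma^2>0$.) Write $\eta(x)=\eta(x;\theta)$ and $V=B+\tau Z$, with $Z\sim\mathcal N(0,1)$ independent of $B$. For the main result we use only the defining equations

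$$\tau^2=\sigma^2+\frac1\delta\,\mathbb E(B-\eta(V))^2,\qquad \gamma:=\frac\lambda\theta=1-\frac1\delta\,P(|V|>\theta).\tag{3}$$

In particular $0<\gamma<1$. As $V$ has a density, we can fix $\theta'\in(0,\theta)$ with $P(|V|>\theta')\le\delta(1-3\gamma/4)$.

### 2.1 Standard Tools

The proof of Theorem 1 quotes three textbook inequalities.

**(T1)** If $Y_1,\dots,Y_m$ are i.i.d. and sub-exponential, then $P(|m^{-1}\sum_iY_i-\mathbb EY_1|>\epsilon)\le2e^{-\kappa m\epsilon^2}$ for $0<\epsilon\le1$, where $\kappa$ depends only on their law [Vershynin, 2018, Cor. 2.8.3].

**(T2)** With $M=2+\delta^{-1/2}$, we have $P(\|\mathbf X\|>M)\le e^{-n/2}$ [Davidson and Szarek, 2001, Thm. II.13].

**(T3)** If a matrix $\mathbf A$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\mathcal A$ is a Borel set and $s>0$, then $P(\mathbf A\in\mathcal A)\,P(\operatorname{dist}(\mathbf A,\mathcal A)\ge s)\le e^{-ns^2/4}$, with distance in the Frobenius norm [Ball, 1997, Thm. 8.1].

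### 2.2 The LASSO Solution as a Zero

Let $\psi(x)=x-\eta(x)$, which clips $x$ to $[-\theta,\theta]$. Define $F:\mathbb R^p\to\mathbb R^p$ by

$$F(\mathbf x)=\psi(\mathbf x)-\gamma^{-1}\mathbf X^\top\big(\mathbf y-\mathbf X\eta(\mathbf x)\big).\tag{4}$$

Any minimizer in (2) satisfies $\mathbf X^\top(\mathbf y-\mathbf X\widehat{\boldsymbol\beta})=\lambda\mathbf v$ for a subgradient $\mathbf v$ of $\|\cdot\|_1$ at $\widehat{\boldsymbol\beta}$. The point $\widehat{\mathbf x}=\widehat{\boldsymbol\beta}+\theta\mathbf v$, known as the debiased LASSO, therefore has

$$\eta(\widehat{\mathbf x})=\widehat{\boldsymbol\beta},\qquad F(\widehat{\mathbf x})=\mathbf 0.\tag{5}$$

Let $J=J(\mathbf x)=\{i:|x_i|>\theta'\}$. For all $\mathbf x,\mathbf x'$, the difference $\mathbf d=\eta(\mathbf x')-\eta(\mathbf x)$ satisfies

$$\langle F(\mathbf x')-F(\mathbf x),\mathbf d\rangle\ \ge\ \gamma^{-1}\|\mathbf X\mathbf d\|^2+(\theta-\theta')\|\mathbf d_{J^c}\|_1.\tag{6}$$

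Indeed, the left side equals $\gamma^{-1}\|\mathbf X\mathbf d\|^2+\sum_i(\psi(x_i')-\psi(x_i))d_i$. Each summand is nonnegative because $\psi$ and $\eta$ are nondecreasing. If $i\notin J$ and $d_i\ne0$, then $\psi(x_i')=\theta\operatorname{sign}(d_i)$ and $|\psi(x_i)|\le\theta'$, so the summand is at least $(\theta-\theta')|d_i|$.

### 2.3 Typical Points

Given $\boldsymbol\beta$ and $\epsilon$, let $G$ be the set of $\mathbf x\in\mathbb R^p$ such that

$$\Big|\frac1p\sum_{i=1}^pf(x_i,\beta_i)-\mathbb Ef(V,B)\Big|\le\epsilon$$

for each of the following seven functions $f(x,b)$:

$$b^2,\quad(x-b)^2,\quad(b-\eta(x))^2,\quad(x-b)(b-\eta(x)),\quad\mathbb I\{|x|>\theta\},\quad\mathbb I\{|x|>\theta'\},\quad\phi(\eta(x),b).$$

This set does not depend on $\mathbf X$ or $\mathbf w$. Let $\mu=\mathcal N(\boldsymbol\beta,\tau^2\mathbf I_p)$. Each $f$ grows at most quadratically, so $f(V,B)$ is sub-exponential and (T1) gives $\mathbb E[1-\mu(G)]\le14e^{-\kappa n\epsilon^2}$. By Markov's inequality,

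$$P\big(\mu(G)<1/2\big)\le28e^{-\kappa n\epsilon^2}.\tag{7}$$

To a point $\mathbf x$ we attach

$$\boldsymbol\xi=\mathbf x-\boldsymbol\beta,\quad\mathbf u=\boldsymbol\beta-\eta(\mathbf x),\quad\bar\tau^2=\sigma^2+\frac{\|\mathbf u\|^2}n,\quad R=\frac{\langle\boldsymbol\xi,\mathbf u\rangle}n,\quad S=\{i:|x_i|>\theta\},\quad k=|S|.$$

Gaussian integration by parts gives $\mathbb E[\tau Z(B-\eta(V))]=-\tau^2P(|V|>\theta)$. Hence, by (3), uniformly over $\mathbf x\in G$,

$$\frac{\|\boldsymbol\xi\|^2}p=\tau^2+O(\epsilon),\quad\bar\tau^2=\tau^2+O(\epsilon),\quad R=-(1-\gamma)\tau^2+O(\epsilon),\quad\frac kn=1-\gamma+O(\epsilon).\tag{8}$$

We will work in the range

$$n^{-1/2}\le\epsilon\le\epsilon_0,\tag{9}$$

where $\epsilon_0$ is a sufficiently small constant. In this range $n$ is large, and positive constant factors can be absorbed into $e^{-Cn\epsilon^2}$. Moreover, every $\mathbf x\in G$ has

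$$k\le|J|\le(1-\gamma/2)n,\qquad\|\boldsymbol\beta\|+\|\mathbf u\|\le C\sqrt n.\tag{10}$$

## 3 MAIN RESULT

**Theorem 1.** *Assume (A1)–(A3) and let $\phi$ be pseudo-Lipschitz. There are constants $K,\kappa>0$ such that, for all $n$ and all $\epsilon\in(0,1)$,*

$$P\Big(\Big|\frac1p\sum_{i=1}^p\phi(\widehat\beta_i,\beta_i)-\mathbb E\big[\phi(\eta(B+\tau_*Z;\theta_*),B)\big]\Big|\ge\epsilon\Big)\le Ke^{-\kappa n\epsilon^2}.\tag{11}$$

**Remark 1.** In [Rush, 2020, Thm. 2], the threshold $\epsilon$ in (11) is replaced by $\epsilon+\delta_t+\widetilde\kappa\nu_t$, where the added terms are nonnegative. The right side is $KK_te^{-\kappa\kappa_tn\epsilon^2}$, with $K_t=C^{2t}(t!)^{10}$ and $\kappa_t=c^{-2t}(t!)^{-22}$. Since $\inf_tK_t>0$ and $\sup_t\kappa_t<\infty$, that theorem follows from (11). It then holds for every $t$, without the restrictions $t_{min}\le t\le T^*$ and $t=O(\log n/\log\log n)$.

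**Remark 2.** For $\phi(a,b)=(a-b)^2$, the theorem says that $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/p$ is within $O(n^{-1/2})$ of $\delta(\tau_*^2-\sigma^2)$ in probability. The order $n\epsilon^2$ of the exponent cannot be improved over the class of pseudo-Lipschitz losses, as $\phi(a,b)=b$ with nonconstant $B$ shows.

We deduce Theorem 1 from the fact that the LASSO is close to the soft thresholding of a typical point.

**Theorem 2.** *Assume (A1)–(A3) and (9). With probability at least $1-Ke^{-\kappa n\epsilon^2}$, there is $\mathbf x\in G$ such that*

$$\|F(\mathbf x)\|\le C\epsilon\sqrt n\qquad\text{and}\qquad\|\widehat{\boldsymbol\beta}-\eta(\mathbf x)\|\le C\epsilon\sqrt n.$$

*Proof of Theorem 1.* First assume (9), and take $\mathbf x$ from Theorem 2. By (10), the vectors $\boldsymbol\beta$, $\eta(\mathbf x)$ and $\widehat{\boldsymbol\beta}$ all have norm $O(\sqrt p)$. The pseudo-Lipschitz property and Cauchy–Schwarz give

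$$\frac1p\sum_{i=1}^p\big|\phi(\widehat\beta_i,\beta_i)-\phi(\eta(x_i),\beta_i)\big|\le C\,\frac{\|\widehat{\boldsymbol\beta}-\eta(\mathbf x)\|}{\sqrt p}\le C\epsilon.$$

Since $\mathbf x\in G$, the deviation in (11) is at most $C\epsilon$.

For arbitrary $\epsilon\in(0,1)$, apply this with $c\epsilon$ in place of $\epsilon$, where $c\le\epsilon_0$ is small enough that $Cc<1$. This covers all cases except $c\epsilon<n^{-1/2}$, where (11) is trivial once $K$ is large. □

## 4 VOLUME AND STABILITY LEMMAS

Theorem 2 follows from two lemmas. The first produces an approximate zero of $F$ in $G$ with a probability that is not too small.

**Lemma 1.** *Assume (A1) and (9). Fix $\boldsymbol\beta$, and let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ be independent of $\mathbf X$. Then, for a constant $C_0$ not depending on $\boldsymbol\beta$,*

$$P\big(\|F(\mathbf x)\|<1\text{ for some }\mathbf x\in G\big)\ge e^{-C_0n\epsilon^2}\mu(G).$$

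*Proof.* Call the event $\mathcal E$.

*Step 1: change of variables.* Almost surely, any set of at most $n$ columns of $\mathbf X$ is linearly independent, and then $F$ is injective on $G$. To see this, suppose $F(\mathbf x)=F(\mathbf x')$ with $\mathbf x\in G$. By (6), $\mathbf X\mathbf d=\mathbf 0$ and $\mathbf d$ is supported on $J$, so $\mathbf d=\mathbf 0$ by (10). Now (4) gives $\psi(\mathbf x)=\psi(\mathbf x')$, and thus $\mathbf x=\mathbf x'$.

The map $F$ is affine on each cell cut out by the hyperplanes $x_i=\pm\theta$. Column $i$ of its derivative is column $i$ of $\gamma^{-1}\mathbf X^\top\mathbf X$ if $i\in S$, and column $i$ of $\mathbf I_p$ otherwise. Its Jacobian determinant is therefore $D(\mathbf x)=\gamma^{-k}\det(\mathbf X_S^\top\mathbf X_S)$. For the ball $\mathcal B_\rho$ of radius $\rho<1$ about the origin,

$$\int_GD(\mathbf x)\,\mathbb I\{F(\mathbf x)\in\mathcal B_\rho\}\,d\mathbf x=\operatorname{vol}\big(F(G)\cap\mathcal B_\rho\big)\le\operatorname{vol}(\mathcal B_\rho)\,\mathbb I\{\mathcal E\}.$$

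Taking expectations and using Fatou's lemma,

$$P(\mathcal E)\ge\int_GI(\mathbf x)\,d\mathbf x,\qquad I(\mathbf x):=\liminf_{\rho\to0}\frac{\mathbb E\big[D(\mathbf x)\,\mathbb I\{F(\mathbf x)\in\mathcal B_\rho\}\big]}{\operatorname{vol}(\mathcal B_\rho)}.$$

It suffices to prove $I(\mathbf x)\ge e^{-Cn\epsilon^2}\varphi_\tau(\boldsymbol\xi)$ for each fixed $\mathbf x\in G$.

*Step 2: conditioning on the residual.* The vector $\mathbf r=\mathbf y-\mathbf X\eta(\mathbf x)=\mathbf X\mathbf u+\mathbf w$ has i.i.d. $\mathcal N(0,\bar\tau^2)$ entries. So $q=\|\mathbf r\|^2/(n\bar\tau^2)$ has the law of $\chi_n^2/n$, whose density we call $f_n$. Regressing each row of $\mathbf X$ on the corresponding entry of $\mathbf r$ gives

$$\mathbf X=\frac{\mathbf r\mathbf u^\top}{n\bar\tau^2}+\mathbf H,$$

where $\mathbf H$ is independent of $\mathbf r$ and has i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma/n)$ rows, with

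$$\boldsymbol\Sigma=\mathbf I_p-\frac{\mathbf u\mathbf u^\top}{n\bar\tau^2},\qquad\boldsymbol\Sigma^{-1}=\mathbf I_p+\frac{\mathbf u\mathbf u^\top}{n\sigma^2}.$$

Every principal minor of $\boldsymbol\Sigma$ lies in $[\sigma^2/\bar\tau^2,1]$. We have $F(\mathbf x)=\boldsymbol\xi+\mathbf u-\gamma^{-1}(q\mathbf u+\mathbf H^\top\mathbf r)$, so given $\mathbf r$,

$$F(\mathbf x)\sim\mathcal N(\boldsymbol\xi+a\mathbf u,\ s^2\boldsymbol\Sigma),\qquad a=1-\frac q\gamma,\quad s^2=\frac{q\bar\tau^2}{\gamma^2}.$$

Let $h(q)$ be the density of this Gaussian law at the origin.

Let the $n-1$ columns of $\mathbf Q$ be an orthonormal basis of $\mathbf r^\perp$, and put $\mathbf W=\mathbf Q^\top\mathbf X_S=\mathbf Q^\top\mathbf H_S$. Then $\mathbf X_S^\top\mathbf X_S\succeq\mathbf W^\top\mathbf W$. Given $\mathbf r$, the matrix $\mathbf W$ has i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma_{SS}/n)$ rows and is independent of $\mathbf H^\top\mathbf r$, hence of $F(\mathbf x)$. By Gram–Schmidt, $\det(\mathbf W^\top\mathbf W)$ is $n^{-k}\det\boldsymbol\Sigma_{SS}$ times a product of independent $\chi^2_{n-1},\dots,\chi^2_{n-k}$ variables. With $j=n-1-k$, Fatou's lemma now gives

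$$I(\mathbf x)\ \ge\ \frac{\sigma^2}{\bar\tau^2}\cdot\frac{(n-1)!}{j!\,(n\gamma)^k}\cdot\int_0^\infty f_n(q)h(q)\,dq.\tag{12}$$

The first factor is bounded below by (8). Set $\Lambda=(\gamma e^{1-\gamma})^n$. We show that the second factor contributes $\Lambda^{-1}$ and the third contributes $\Lambda$.

*Step 3: the second factor.* By (8) and (9), $j=n\gamma+O(n\epsilon)$ and $1\le j\le n$. The sequence $m!\,e^m/m^m$ is increasing, and $\log z\le z-1$. Therefore

$$\Lambda\,\frac{(n-1)!}{j!\,(n\gamma)^k}=\gamma\,\frac{n!\,e^n}{n^n}\,\frac{(n\gamma)^je^{-n\gamma}}{j!}\ge\gamma\Big(\frac{n\gamma}j\Big)^je^{j-n\gamma}\ge\gamma\,e^{-(j-n\gamma)^2/(n\gamma)}\ge e^{-Cn\epsilon^2}.\tag{13}$$

*Step 4: the third factor.* Expanding with $\|\mathbf u\|^2=n(\bar\tau^2-\sigma^2)$ gives

$$(\boldsymbol\xi+a\mathbf u)^\top\boldsymbol\Sigma^{-1}(\boldsymbol\xi+a\mathbf u)=\|\boldsymbol\xi\|^2-na^2\bar\tau^2+\frac n{\sigma^2}(R+a\bar\tau^2)^2.$$

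Since $\det\boldsymbol\Sigma\le1$ and $a^2\bar\tau^2/s^2=(\gamma-q)^2/q$,

$$h(q)\ge\varphi_s(\boldsymbol\xi)\exp\Big(\frac{n(\gamma-q)^2}{2q}-\frac{n(R+a\bar\tau^2)^2}{2\sigma^2s^2}\Big).$$

Restrict to $\gamma^2\le q\le\gamma^2+n^{-1/2}$. Then $a=1-\gamma+O(\epsilon)$, so (8) gives $R+a\bar\tau^2=O(\epsilon)$. Also $z:=\tau^2/s^2=1+O(\epsilon)$, so

$$\log\frac{\varphi_s(\boldsymbol\xi)}{\varphi_\tau(\boldsymbol\xi)}=\frac p2\Big(\log z-(z-1)\frac{\|\boldsymbol\xi\|^2}{p\tau^2}\Big)=O(n\epsilon^2).$$

On this interval, Stirling's formula gives $f_n(q)=\frac{(n/2)^{n/2}}{\Gamma(n/2)}q^{n/2-1}e^{-nq/2}\ge c\sqrt n\,(qe^{1-q})^{n/2}$. As $\log q+\gamma^2/q$ is smallest at $q=\gamma^2$,

$$f_n(q)\,e^{n(\gamma-q)^2/(2q)}\ge c\sqrt n\,\exp\Big(\frac n2\Big(\log q+\frac{\gamma^2}q+1-2\gamma\Big)\Big)\ge c\sqrt n\,\Lambda.$$

Integrating over the interval, which has length $n^{-1/2}$, yields

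$$\int_0^\infty f_n(q)h(q)\,dq\ge\Lambda\,e^{-Cn\epsilon^2}\varphi_\tau(\boldsymbol\xi).\tag{14}$$

When (13) and (14) are inserted in (12), $\Lambda$ cancels and the required bound on $I(\mathbf x)$ follows. □

The second lemma lets us pass from an approximate zero to an exact one.

**Lemma 2.** *Assume (A1). With probability at least $1-2e^{-n/2}$, we have $\|\mathbf X\|\le M$ and the following. For all $\mathbf x,\mathbf x'$ with $|J(\mathbf x)|\le(1-\gamma/2)n$, the difference $\mathbf d=\eta(\mathbf x')-\eta(\mathbf x)$ satisfies*

$$\|\mathbf d\|\le C\Big(1+\frac{\|\mathbf d\|}{\sqrt n}\Big)\|F(\mathbf x')-F(\mathbf x)\|.$$

*Proof.* Call a vector *sparse* if it has at most $(1-\gamma/4)n$ nonzero entries. We begin with a standard net argument, as in [Litvak et al., 2005]. For $0<\rho<1$, the sparse unit vectors have a $\rho$-net consisting of at most $2^p(3/\rho)^{(1-\gamma/4)n}$ unit vectors. For a fixed unit vector $\mathbf v$, the density of $\mathbf X\mathbf v$ is at most $(n/2\pi)^{n/2}$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so $P(\|\mathbf X\mathbf v\|\le2M\rho)\le(2\sqrt eM\rho)^n$.

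The union bound over the net is at most $(C\rho^{\gamma/4})^n$, which is below $e^{-n}$ for a small constant $\rho$. Together with (T2), this shows that with the stated probability,

$$\|\mathbf X\|\le M\qquad\text{and}\qquad\|\mathbf X\mathbf v\|\ge M\rho\|\mathbf v\|\ \text{ for all sparse }\mathbf v.$$

Let $\ell=\|\mathbf d_{J^c}\|_1$. Let $\mathbf d^0$ keep those entries of $\mathbf d$ that lie outside $J$ and have magnitude at most $4\ell/(\gamma n)$, with zeros elsewhere. At most $\gamma n/4$ entries outside $J$ are larger, so $\mathbf d-\mathbf d^0$ is sparse. Also $\|\mathbf d^0\|^2\le4\ell^2/(\gamma n)$. Thus

$$\|\mathbf d\|\le\frac{\|\mathbf X\mathbf d\|+M\|\mathbf d^0\|}{M\rho}+\|\mathbf d^0\|\le C\Big(\|\mathbf X\mathbf d\|+\frac\ell{\sqrt n}\Big).$$

Put $\Delta=\|F(\mathbf x')-F(\mathbf x)\|$. By (6), both $\|\mathbf X\mathbf d\|^2$ and $\ell$ are at most $C\Delta\|\mathbf d\|$. Hence $\|\mathbf d\|\le C\sqrt{\Delta\|\mathbf d\|}+C\Delta\|\mathbf d\|/\sqrt n$. The first term is at most $\frac12\|\mathbf d\|+\frac12C^2\Delta$, which proves the claim. □

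*Proof of Theorem 2.* The map $F$ and the minimizers in (2) depend on $(\mathbf X,\mathbf w)$ only through $(\mathbf X^\top\mathbf X,\mathbf X^\top\mathbf w)$. By rotation invariance of $\mathbf X$, the law of this pair given $\mathbf w$ depends only on $\|\mathbf w\|$. We may therefore assume $\mathbf w=\|\mathbf w\|\,\mathbf g/\|\mathbf g\|$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n/n)$ is independent of $(\mathbf X,\boldsymbol\beta,\|\mathbf w\|)$. By (T1), outside an event of probability $Ke^{-\kappa n\epsilon^2}$,

$$\|\mathbf w\|\le C\sqrt n,\qquad\|\mathbf w-\sigma\sqrt n\,\mathbf g\|=\big|\|\mathbf w\|-\sigma\sqrt n\|\mathbf g\|\big|\le C\epsilon\sqrt n.\tag{15}$$

By (7), it suffices to argue conditionally on a signal $\boldsymbol\beta$ with $\mu(G)\ge1/2$. For an $n\times(p+1)$ matrix $[\widetilde{\mathbf X},\widetilde{\mathbf g}]$, let $\widetilde F$ be the map (4) with design $\widetilde{\mathbf X}$, signal $\boldsymbol\beta$ and noise $\widetilde{\mathbf w}=\sigma\sqrt n\,\widetilde{\mathbf g}$. Let $\mathcal A$ be the open set of such matrices for which $\|\widetilde F(\mathbf x)\|<1$ at some $\mathbf x\in G$.

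Lemma 1 gives $P([\mathbf X,\mathbf g]\in\mathcal A)\ge\frac12e^{-C_0n\epsilon^2}$. By (T3), outside an event of probability $2e^{-n\epsilon^2}$, the matrix $[\mathbf X,\mathbf g]$ lies within $2\epsilon\sqrt{C_0+1}$ of some $[\widetilde{\mathbf X},\widetilde{\mathbf g}]\in\mathcal A$. Let $\mathbf x\in G$ be a corresponding point.

Suppose also that (15) and the event of Lemma 2 hold. Then $\|\mathbf X-\widetilde{\mathbf X}\|\le C\epsilon$ and $\|\mathbf w-\widetilde{\mathbf w}\|\le C\epsilon\sqrt n$, while $\|\mathbf X\|\le M$ and $\|\mathbf u\|+\|\mathbf w\|\le C\sqrt n$. Consequently

$$\gamma\|F(\mathbf x)-\widetilde F(\mathbf x)\|=\big\|\mathbf X^\top(\mathbf X\mathbf u+\mathbf w)-\widetilde{\mathbf X}^\top(\widetilde{\mathbf X}\mathbf u+\widetilde{\mathbf w})\big\|\le C\epsilon\sqrt n.$$

Since $\|\widetilde F(\mathbf x)\|<1\le\epsilon\sqrt n$, we obtain $\|F(\mathbf x)\|\le C\epsilon\sqrt n$.

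Finally, apply Lemma 2 with $\mathbf x'=\widehat{\mathbf x}$ from (5). For $\mathbf d=\widehat{\boldsymbol\beta}-\eta(\mathbf x)$, it gives $\|\mathbf d\|\le C\epsilon\sqrt n+C\epsilon\|\mathbf d\|$. For small $\epsilon_0$, the last term is at most $\|\mathbf d\|/2$ and can be absorbed. □

The proof of Theorem 1 is now complete.

## 5 CONSEQUENCE FOR AMP

The route to the main theorem in [Rush, 2020] passes through a bound on the distance from the AMP iterates to the LASSO, which is Theorem 3 there. We did not need that bound, but it follows quickly. Because it concerns AMP itself, this section quotes the published state evolution of the algorithm.

Start from $\boldsymbol\beta^0=\mathbf 0$ and $\mathbf z^0=\mathbf y$, and for $t\ge1$ set

$$\boldsymbol\beta^t=\eta(\mathbf X^\top\mathbf z^{t-1}+\boldsymbol\beta^{t-1};\theta_{t-1}),\qquad\mathbf z^t=\mathbf y-\mathbf X\boldsymbol\beta^t+\omega_t\mathbf z^{t-1},\qquad\omega_t=\frac{\|\boldsymbol\beta^t\|_0}n.$$

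The state evolution is a centered Gaussian sequence $(W_t)$, independent of $B$, with covariances

$$E_{r,s}=\sigma^2+\delta^{-1}\mathbb E[U_rU_s],\qquad U_0=-B,\qquad U_{t+1}=\eta(B+W_t;\theta_t)-B.$$

Here $\tau_t^2=E_{t,t}$ and $\theta_t=(\theta/\tau)\tau_t$. We have $\sigma\le\tau_t\le C$, since $\tau_t\to\tau$ [Bayati and Montanari, 2012, Prop. 1.3]. Put $\bar\omega_t=\delta^{-1}P(|B+W_{t-1}|>\theta_{t-1})$.

Let $T^*$ be the stopping iteration of [Rush and Venkataramanan, 2018]. By Lemma 5(e),(f) of that paper, for $1\le t<T^*$ and $\epsilon\in(0,1)$, outside an event of probability $KK_te^{-\kappa\kappa_tn\epsilon^2}$,

$$\Big|\frac{\langle\mathbf z^r,\mathbf z^s\rangle}n-E_{r,s}\Big|\le\epsilon,\qquad\Big|\frac{\langle\boldsymbol\beta^r-\boldsymbol\beta,\boldsymbol\beta^s-\boldsymbol\beta\rangle}n+\sigma^2-E_{r,s}\Big|\le\epsilon,\qquad|\omega_t-\bar\omega_t|\le\epsilon\tag{16}$$

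for all $r,s\in\{t-1,t\}$. Both $K_t$ and $1/\kappa_t$ have the form $C^{2t}(t!)^{C'}$, and the constants in this probability may depend on the stopping rule.

The endpoint $t=T^*$ can be included by lowering the stopping tolerances. This is possible because the variances monitored by the rule never vanish. Indeed, $U_0\ne0$. If $U_0,\dots,U_t$ are linearly independent, then $W_t$ has positive variance given $B,W_0,\dots,W_{t-1}$, so $U_{t+1}$ lies outside their span.

**Corollary 1.** *Let $\zeta_t=\tau_t^2-2E_{t,t-1}+\tau_{t-1}^2+\big(\lambda-\theta_{t-1}(1-\bar\omega_t)\big)^2$. Under (A1)–(A3), for $1\le t\le T^*$ and $\epsilon\in(0,1)$,*

$$P\Big(\frac1p\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|^2\ge\epsilon+C\zeta_t\Big)\le KK_te^{-\kappa\kappa_tn\epsilon^2}.$$

The offset defined in [Rush, 2020, Eqs. (19)–(21)] satisfies $\nu_t^2\ge c\,t\,\zeta_t$. Hence $\nu_t^2\ge C\zeta_t$ once $t$ exceeds a constant $t_{min}$, and the corollary contains [Rush, 2020, Thm. 3].

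*Proof.* Assume (9), and work on (16) and the events of Theorem 2 (with $\phi=0$) and Lemma 2. The vector $\mathbf v=(\mathbf X^\top\mathbf z^{t-1}+\boldsymbol\beta^{t-1}-\boldsymbol\beta^t)/\theta_{t-1}$, also used in [Bayati and Montanari, 2012], is a subgradient of $\|\cdot\|_1$ at $\boldsymbol\beta^t$. So $\mathbf x'=\boldsymbol\beta^t+\theta\mathbf v$ has $\eta(\mathbf x')=\boldsymbol\beta^t$ and

$$\gamma F(\mathbf x')=\frac\lambda{\theta_{t-1}}(\boldsymbol\beta^{t-1}-\boldsymbol\beta^t)+\mathbf X^\top(\mathbf z^{t-1}-\mathbf z^t)+\Big(\frac\lambda{\theta_{t-1}}-1+\omega_t\Big)\mathbf X^\top\mathbf z^{t-1}.$$

By (16) and $\|\mathbf X\|\le M$, we get $\|F(\mathbf x')\|^2\le Cn(\zeta_t+\epsilon)$.

Take $\mathbf x$ from Theorem 2. By (10) and (16), $\|\boldsymbol\beta^t-\eta(\mathbf x)\|\le C\sqrt n$. Lemma 2 and Theorem 2 then give

$$\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|\le C\|F(\mathbf x')-F(\mathbf x)\|+\|\eta(\mathbf x)-\widehat{\boldsymbol\beta}\|\le C\sqrt{n(\zeta_t+\epsilon)}.$$

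Rescaling $\epsilon$ as in the proof of Theorem 1 finishes the argument. □

## 6 DISCUSSION

The AMP proof conditions on a growing history of iterates, and must then establish convergence of the state evolution and control the changing active sets. The min-max proof needs Gordon's inequality, convex duality, and an analysis of an auxiliary saddle point problem. The proof above conditions once, on one Gaussian vector at one deterministic point, and involves no second algorithm or optimization problem. The equations (3) enter through (8), where they make the errors in Steps 3 and 4 quadratic in $\epsilon$. This is the source of the exponent $n\epsilon^2$, for which we know of no earlier proof without an offset.

We have treated a fixed $\lambda$ and an i.i.d. Gaussian design, and have not optimized the constants. The uniformity in $\lambda$ of [Miolane and Montanari, 2021] and the correlated designs of [Celentano et al., 2023] are not addressed here.
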